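# COUNTING OVER SLIDING WINDOWS WITH THE OPTIMAL LEADING CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $1+o(1)$, the memory needed to estimate the number of 1's among the last $N$ bits of a stream with relative error $\epsilon$. For $0<\epsilon\le\frac12$ and $\epsilon N\to\infty$, the answer for deterministic algorithms is

$$\Lambda=\frac{\log^2(\epsilon N)}{2\log\frac{1+\epsilon}{1-\epsilon}}\ \le\ \frac{\ln 2}{4\epsilon}\log^2(\epsilon N)$$

bits. This is smaller by a factor of more than 2.88 than the bound of Datar, Gionis, Indyk, and Motwani for exponential histograms. We attain it with constant worst-case update and query time. If each individual estimate may fail with probability $\delta\le\frac12$, then $(1-2\delta+o(1))\Lambda$ bits are necessary and sufficient. The space bounds extend to sums of integers in $[0,R]$, where we obtain the optimal leading constant when $\log\log(2R)=o(\log(\epsilon N))$.

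**Key words.** data streams, sliding windows, succinct data structures, lower bounds

## 1. Introduction.

A system that monitors a stream is usually asked about the recent past, and it seldom has room to store that past. Datar, Gionis, Indyk, and Motwani [7] formalized this situation as the sliding window model and identified the counting of 1's as its basic task. Their exponential histogram (EH) solves the task in $O(\frac1\epsilon\log^2N)$ bits, and they proved a lower bound of the same order.

This leaves the leading constant open. The explicit upper and lower bounds of [7] differ by a factor of about 8 for deterministic algorithms and about 32 for Monte Carlo algorithms. The constant matters because window counters are used in bulk, for instance one for each cell of a hash table. We determine it in both cases, by improving the algorithm as well as the lower bound.

### 1.1. Model and related work.

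One element arrives at each time $1,2,\dots$, and we regard all earlier times as carrying 0's. At time $T$ the window consists of the times $T-N+1,\dots,T$. An estimate $\hat c$ of a count $c$ is *acceptable* if $|\hat c-c|\le\epsilon c$. A *$\delta$-error algorithm* is one whose estimate, for each fixed stream and each fixed time, is acceptable with probability at least $1-\delta$.

Memory is the worst-case number of bits. Our upper bounds include working space and stored random bits. Running times refer to a RAM with words of $\Theta(\log N)$ bits and exclude initialization. Our lower bounds use only that $S$ bits allow at most $2^S$ states, and they grant the algorithm a free clock and a free random string.

With $k=\lceil1/\epsilon\rceil$, the EH keeps up to $(\frac k2+1)(\log(\frac{2N}k+1)+1)$ buckets of $\log N+\log\log N$ bits each [7, Theorem 1]. It takes $O(\log N)$ worst-case time per element. Gibbons and Tirthapura [9] achieved constant worst-case time in $O(\frac1\epsilon\log^2(\epsilon N))$ bits with their waves. Sun and Li [15] gave a variant of the EH aimed at better accuracy in practice. For *additive* error, Ben Basat et al. [1, 2] obtained structures within a factor $1+o(1)$ of optimal in suitable parameter ranges. We know of no earlier result of this kind for relative error.

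Several of our ingredients come from earlier work.

- The rule that selects which 1's to follow is that of waves [9].
- Subdividing dyadic intervals that hold much weight is the idea behind q-digests [12] and their relatives for biased quantiles [6] and asynchronous windows [5]. Gupta, Singhal, and Wu [10] exploit the short encoding of the resulting tree.
- Using hashes to find where two numbers first differ goes back to Nisan's protocol for comparing integers [11].
- Our hard inputs have the form used by Braverman et al. [4], who reduce from many instances of integer comparison.
- Lemma 6 is a discrete form of an argument going back to Boole [3], which also gives the Stein–Weiss theorem on Hilbert transforms [14]. Srinivasan and Yehudayoff [13] used the Hilbert kernel to compute the discrepancy of integer comparison.

### 1.2. Summary of results.

PROBLEM 1 (BASICCOUNTING). *For a stream of bits, be ready at every time to give an acceptable estimate of the number of 1's in the window.*

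Logarithms are binary unless written $\ln$. Throughout, $0<\epsilon\le\frac12$ and

$$L=\log(\epsilon N)\ge64,\qquad \rho=\frac{1+\epsilon}{1-\epsilon},\qquad \Lambda=\frac{L^2}{2\log\rho}.$$

Note that $2\epsilon\le\ln\rho\le\rho-1\le4\epsilon$, so $\Lambda=\Theta(L^2/\epsilon)$. Constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $L\to\infty$. The algorithms treat $\epsilon$ as a ratio of $O(\log N)$-bit integers. Rounding $\epsilon$ down to a multiple of $N^{-2}$ changes $\Lambda$ by only $O(1)$.

Section 2 gives a deterministic algorithm with $(1+O(L^{-1/3}))\Lambda$ bits and constant worst-case update and query time. Section 3 shows that every $\delta$-error algorithm needs $(1-2\delta-o(1))\Lambda$ bits, for $0\le\delta\le\frac12$. It also shows that, for fixed $\delta<1$, an algorithm needs $(1-o(1))\Lambda$ bits if all its estimates must be acceptable together with probability $1-\delta$. Section 4 gives a $\delta$-error algorithm with $(1-2\delta+o(1))\Lambda$ bits. Its update time is constant, but its query time is not. Section 5 extends the space bounds to sums.

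For small $\epsilon$, the coefficients of $L^2/\epsilon$ compare as follows. The upper bound of [7] is read in its most favorable range, $\epsilon=N^{-o(1)}$.

| Guarantee | Lower bound in [7] | Upper bound in [7] | Optimal value |
|---|---|---|---|
| Deterministic | $1/16$ | $1/2$ | $(\ln2)/4\approx0.173$ |
| All estimates together, fixed $\delta<\frac12$ | $1/64$ | $1/2$ | $(\ln2)/4$ |
| Each estimate separately, $\delta\le\frac12$ | | $1/2$ | $(1-2\delta)(\ln2)/4$ |

We place the Monte Carlo bound of [7] in the second row. By Theorem 4 below, it cannot hold under the guarantee of the third row when $\delta$ is close to $\frac12$.

## 2. Algorithm for BasicCounting.

Informally, the EH loses in two ways. Its bucket sizes are powers of two, so most buckets are smaller than the error bound permits. It also records an exact time for every bucket, however large.

Our structure follows many more 1's than the EH does, but it records their arrival times only partially. Times are written in base $2^b$, and a further digit is kept only while the interval named by the preceding digits holds too many 1's. We use the parameters

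$$b=\text{the least power of two}\ge L^{1/3},\qquad B=\lceil L/b\rceil,\qquad k=\lceil b/\epsilon\rceil,$$

$$\sigma=\frac{\rho}{(1+2/k)^2},\qquad P=\lceil L^{5/3}/\epsilon\rceil.$$

From now on $k$ has this meaning. Since $b\ge4$,

$$\ln\sigma\ \ge\ \ln\rho-4\epsilon/b\ \ge\ (1-2/b)\ln\rho\ \ge\ \epsilon.\tag{1}$$

Also $2P\le N$, and each of $\Lambda/b$, $kLb$, and $B\log N$ is $O(P)$. All lower-order costs in this section will be $O(P)$ bits.

### 2.1. The approximation scheme.

Suppose that $C$ 1's have arrived. The $u$th of them has *rank* $C-u+1$, so the newest has rank 1. Let $g(r)$ be the largest power of two not exceeding $\max(1,r/k)$. A rank $r\ge1$ is *marked* if $g(r)$ divides $C-r+1$. A *mark* is a 1 whose rank is marked. As $C$ grows, $u$ stays fixed and $g$ can only increase, so an unmarked 1 never becomes a mark.

Let $r_1<r_2<\cdots$ be the marked ranks, and put $r_0=0$. They depend only on $C$. Explicitly, $r_j=j$ for $j<k$, and

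$$r_{(i+1)k+l}=2^i(k+l)+\big((C+1)\bmod 2^i\big)\qquad(i\ge0,\ 0\le l<k).\tag{2}$$

The gap following the rank in (2) is $2^i$ or $2^{i+1}$. This gives the following fact.

FACT 1. *For all $j\ge0$, we have $r_{j+1}-1\le(1+2/k)r_j$ and $r_{j+1}-r_j\ge r_j/(2k)$. The number of marked ranks up to $X$ is $O(k\log(2+X/k))$.*

A *node* of level $d\in\{0,\dots,B\}$ is a time interval $[a2^{db},(a+1)2^{db})$ with $a$ an integer. A node of level $d\ge1$ has $2^b$ children of level $d-1$, each named by a $b$-bit *digit*. Nodes of level $B$ are *roots*. A root is *live* at time $T$ if it meets $[T-N,T]$.

There are at most $1/\epsilon+2$ live roots. The 1's in them have rank at most $N+2^{Bb}$, so the number $m$ of marks in them is $O(kL)$.

For a node $v$ that contains a mark, let $\mathrm{lo}(v)$ and $\mathrm{hi}(v)$ be the least and greatest ranks of its marks. Call $v$ *heavy* if its level is at least 1 and

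$$\mathrm{hi}(v)>\sigma\,(\mathrm{lo}(v)-1),$$

and call it *light* otherwise.

LEMMA 1.
(a) *The parent of a heavy node is heavy.*
(b) *A node of level at least 1 that contains the newest 1 is heavy.*
(c) *If $v$ is light at time $T$, then no 1 arrives in $v$ after time $T$, and $v$ is never heavy afterward.*

*Proof.* Passing to the parent cannot raise $\mathrm{lo}$ or lower $\mathrm{hi}$, which gives (a). In (b) we have $\mathrm{lo}(v)=1$.

Part (c) is clear at level 0. At a higher level, (b) shows that the newest 1 arrived after the end of $v$, so $v$ receives no more 1's. After $\Delta$ further 1's, any marks left in $v$ have ranks between $\mathrm{lo}(v)+\Delta$ and $\mathrm{hi}(v)+\Delta$. Since $\sigma\ge1$, we have $\mathrm{hi}(v)+\Delta\le\sigma(\mathrm{lo}(v)+\Delta-1)$. □

The algorithm maintains a forest $F_T$ that satisfies the following invariant.

INVARIANT 1. *The roots of $F_T$ are the live roots. The children in $F_T$ of a heavy node are those of its children that contain a mark. All other nodes of $F_T$ are leaves, and each leaf records how many marks it contains.*

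By Lemma 1(a), the internal nodes of $F_T$ are exactly the heavy nodes in live roots. Let $c(y)$ be the number of 1's that arrived after time $y$. Let $q(y)$ be the number of marks in leaves that begin after time $y$.

LEMMA 2. *For $T-N\le y\le T$, we have $r_{q(y)}\le c(y)\le\rho\,r_{q(y)}$.*

*Proof.* Write $q=q(y)$, and let $p\ge q$ be the number of marks that arrived after $y$. Then $r_p\le c(y)<r_{p+1}$. By Fact 1,

$$r_q\le c(y)\le(1+2/k)\,r_p.$$

This suffices if $p=q$, because $1+2/k\le\rho$.

If $p>q$, the mark of rank $r_p$ lies in a leaf $v$ that contains both $y$ and a later time. Thus $v$ is light and has level at least 1. The marks that arrived after the end of $v$ are exactly those counted by $q$, so $\mathrm{lo}(v)=r_{q+1}$. Hence

$$r_p\le\mathrm{hi}(v)\le\sigma(r_{q+1}-1)\le\sigma(1+2/k)\,r_q,$$

and $c(y)\le\sigma(1+2/k)^2r_q=\rho\,r_q$. □

Whenever $x\le c\le\rho x$, the number $(1+\epsilon)x$ is an acceptable estimate of $c$. So $F_T$ suffices to answer queries.

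### 2.2. The size of the forest.

The marks are much denser than the error bound requires. The next lemma shows that this density does not enter the number of heavy nodes, except through the small difference between $\sigma$ and $\rho$.

LEMMA 3. *At any time, the number $h_d$ of heavy nodes of level $d$ satisfies*

$$h_d\le\frac{db}{\log\sigma}+\frac1\epsilon+2.$$

*Proof.* List these nodes as $v_1,v_2,\dots$ from newest to oldest, and put $a_i=\mathrm{lo}(v_i)-1$. Then

$$a_{i+1}\ge\mathrm{hi}(v_i)>\sigma a_i.$$

A node of level $d$ holds at most $2^{db}$ 1's, so $(\sigma-1)a_i<\mathrm{hi}(v_i)-a_i\le2^{db}$. By (1), $a_i<2^{db}/\epsilon$.

The $a_i$ are distinct nonnegative integers, so at most $1/\epsilon+1$ of them lie below $1/\epsilon$. The others lie in $[1/\epsilon,2^{db}/\epsilon)$ and grow by factors exceeding $\sigma$. There are at most $db/\log\sigma+1$ of those. □

We store $F_T$ as two strings, both in depth-first order from old to new.

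- The *shape string* has a pair of parentheses for each node. Inside the pair of a leaf it has one dot for each mark in that leaf.
- The *digit string* lists the digit of each nonroot node.

The $j$th dot from the right stands for the mark of rank $r_j$, so no ranks are stored. Every nonroot node is either heavy or a leaf with a mark. By Lemma 3 and (1), the length of the digit string is therefore at most

$$b\sum_{d=1}^Bh_d+bm\ \le\ \frac{(L+2b)^2}{2(1-2/b)\log\rho}+O(L/\epsilon)+bm\ =\ \Lambda+O(P).\tag{3}$$

The same count shows that there are $O(P)$ nodes, so the shape string has $O(P)$ bits.

We also keep $T$, $C$, and the arrival time $\tau$ of the newest 1. The last is left blank if that 1 lies in no live root. All time differences and ranks in use are at most $N^{O(1)}$, and (2) then needs only the low-order bits of $C$. These registers can thus be kept modulo a power of two of $O(\log N)$ bits.

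### 2.3. Updates in constant time.

The following procedure turns $F_T$ into $F_{T'}$, where $T'=T+P$, given the $P$ intervening bits.

**Algorithm Advance.**

1. Compute the new total $C'$ and add the new roots. Go through the new 1's that are marks at time $T'$, oldest first. For each, add the missing nodes on its path from the root to level 0, and put a dot at the end of the path.
2. Delete the dots of 1's that are no longer marks. Delete the roots that are no longer live, with everything below them. Delete every nonroot node that has no dot left below it.
3. Turn each maximal light node into a leaf holding all the dots below it.

LEMMA 4. *Advance produces $F_{T'}$. It takes $O(P)$ time and $\Lambda+O(P)$ bits in all. It moves entries of the digit string but never uses their values.*

*Proof.* By Lemma 1(c), no new path meets a leaf of $F_T$ that holds a dot. So after step 2, each mark in a live root has a dot in a leaf that contains it.

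Let $v$ be heavy at time $T'$ and lie in a live root, and take any mark in $v$. If the mark is new, step 1 ensures that $v$ and its child containing the mark are present. If the mark is old, it was already a mark at time $T$. Then $v$ was heavy at time $T$ by Lemma 1(c), so both nodes belong to $F_T$. In either case they survive step 2. The forest after step 2 therefore contains $F_{T'}$. Each of its other nodes has a light parent and is removed by step 3.

We turn to the cost of step 1. If the preceding mark lies in a live root, its whole path is present and is the last path in depth-first order. For the first new mark this follows from Lemma 1(b). The missing nodes are thus found by comparing the new arrival time with $\tau$, which we then update. Their digits go at the end of the digit string. By Fact 1 there are $O(k\log(2+P/k))=O(k\log L)$ new marks. They add $O(kBb\log L)=O(P)$ bits.

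In step 2, the old dots have the ranks given by (2) for $C$, increased by $C'-C$. Merging this list with the marked ranks for $C'$ identifies the survivors. In step 3, the positions of the first and last dots below a node give its values $\mathrm{hi}$ and $\mathrm{lo}$ by (2).

Each step therefore needs a constant number of scans of the shape string, with $O(1)$ flag bits per node and a stack of $O(B)$ words. We can afford a second copy of the shape string. Steps 2 and 3 only delete entries of the digit string, so it can be compacted in place from left to right. The extra space is $O(P+B\log N)=O(P)$ bits. □

Put $T_i=iP$, and let *phase $i$* consist of the times $T_{i-1}+1,\dots,T_i$. The bits of phase $i$ are stored verbatim. During phase $i+1$ we run Advance to obtain $F_{T_i}$. We then tabulate its values $q(y)$ for the $P$ boundaries $y=T-N$ with $T$ in phase $i+2$. Since $2P\le N$, these boundaries lie in $[T_i-N,T_i]$, where Lemma 2 applies.

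The table is stored by differences. The difference $q(y)-q(y+1)$ is the number of marks in the leaf that begins at $y+1$, or 0 if there is no such leaf. By Fact 1, a light node has at most $1+2k(\sigma-1)=O(b)$ marks. We store the first value of $q$, one bit per boundary telling whether the difference is nonzero, and a queue of the at most $m$ nonzero differences. This takes $O(P+m\log b)=O(P)$ bits. One traversal of the forest builds the table, and it is read in constant time per arrival.

The work of a phase is $O(P)$, and we spread it evenly over the $P$ arrivals. Only two buffers and two tables exist at any moment. At time $T$ in phase $i+2$, let $e$ be the number of 1's that arrived after $T_i$. We answer

$$(1+\epsilon)\big(r_{q(T-N)}+e\big),$$

where $r$ and $q$ refer to time $T_i$. Adding the exact count $e$ preserves both inequalities of Lemma 2, so the answer is acceptable. In the first two phases $q$ is 0, because the forests for $T_{-1}$ and $T_0$ have no marks. We have proved the following.

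THEOREM 1. *For $0<\epsilon\le\frac12$ and $L\ge64$, BASICCOUNTING has a deterministic algorithm that uses*

$$\Lambda+O(L^{5/3}/\epsilon)=\big(1+O(L^{-1/3})\big)\Lambda$$

*bits. It processes each element and answers each query in $O(1)$ worst-case time.*

## 3. Lower bounds.

The following theorem, with $\delta=0$, shows that the leading term of Theorem 1 is optimal.

THEOREM 2. *For $0<\epsilon\le\frac12$, $L\ge64$, and $0\le\delta\le\frac12$, every $\delta$-error algorithm for BASICCOUNTING uses at least $(1-2\delta)\Lambda-O(\epsilon^{-1}L\log L)$ bits.*

We hide many bursts of 1's in the window, so that later estimates compare the position of each burst with every possible threshold. We then give the answers to these comparisons a score. Answers that are usually right must score high, whereas any fixed set of answers scores low on a random position. A high score therefore requires many memory states.

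Put $L'=\lfloor L-\log L\rfloor$ and $J=\lfloor L'/\log\rho\rfloor\le L/\epsilon$. Define $c_0=0$ and, for $1\le j\le J$,

$$c_j=\lfloor\rho c_{j-1}\rfloor+1,\qquad s_j=c_j-c_{j-1},\qquad n_j=\lfloor2^{L'}/s_j\rfloor.$$

LEMMA 5. *We have $1\le n_j\le2^L$, $\ \sum_jn_js_j\le N$, and $\sum_j\log n_j\ge\Lambda-O(\epsilon^{-1}L\log L)$.*

*Proof.* Induction gives $c_j\le(\rho^j-1)/(\rho-1)$. Hence

$$s_j\le(\rho-1)c_{j-1}+1\le\rho^{j-1}\le2^{L'},$$

which gives the first claim. The second follows from $J2^{L'}\le N$. Finally, $\log n_j\ge L'-(j-1)\log\rho-1$, and so

$$\sum_j\log n_j\ \ge\ \frac{JL'}2-J\ \ge\ \frac{L'^2}{2\log\rho}-\frac{L'}2-J.$$

Since $L'\ge L-\log L-1$, the third claim follows. □

Lay out regions $1,\dots,J$ at the end of a string of length $N$, with region 1 newest. Region $j$ consists of $n_j$ slots of length $s_j$, also numbered from the newest. For $x=(x_1,\dots,x_J)$ with $1\le x_j\le n_j$, fill slot $x_j$ of each region $j$ with 1's, and put 0's everywhere else. The stream is this string followed by $N$ 0's.

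For each $j$ and each $y\in\{0,\dots,n_j\}$, there is a time $T(j,y)\in[N,2N]$ at which the unexpired part of the string consists of regions $1,\dots,j-1$ and slots $1,\dots,y$ of region $j$. The count at that time is $c_j$ if $x_j\le y$, and $c_{j-1}$ otherwise. Define

$$A_j=\{y:\text{the estimate at time }T(j,y)\text{ exceeds }(1+\epsilon)c_{j-1}\}.$$

Since $(1-\epsilon)c_j>(1+\epsilon)c_{j-1}$, an acceptable estimate puts $y$ into $A_j$ exactly when $y\ge x_j$. The sets $A_j$ are determined by the memory state $\mu$ at time $N$ and the random string $\omega$.

We now define the score. Let $\psi(u)=\frac12\ln(1+u^2)$. For $A\subseteq\{0,\dots,n\}$ and $x\in\{1,\dots,n\}$, put

$$\phi_A(x)=\exp\sum_{y\in A}\big(\psi(y+1-x)-\psi(y-x)\big).$$

LEMMA 6. *For every $A\subseteq\{0,\dots,n\}$, we have $\frac1n\sum_{x=1}^n\phi_A(x)\le7+4\ln n$.*

*Proof.* Consider the rational function

$$\Phi(w)=\prod_{y\in A}\frac{w-y-1}{w-y}.$$

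Then $\phi_A(x)=|\Phi(x+\mathrm i)|$, where $\mathrm i=\sqrt{-1}$. The partial fraction expansion of $\Phi$ is

$$\Phi(w)=1-\sum_{a\in A}\frac{\beta_a}{w-a},\qquad\beta_a=\prod_{y\in A\setminus\{a\}}\frac{a-y-1}{a-y}.$$

Each $a-y$ in this product is a nonzero integer, so $\beta_a\ge0$. Comparing the coefficients of $1/w$ at infinity gives $\sum_a\beta_a=|A|\le2n$. For every integer $a$,

$$\sum_{x=1}^n\frac1{|x+\mathrm i-a|}\le1+2\sum_{u=1}^n\frac1u\le3+2\ln n.$$

The triangle inequality now gives $\sum_x\phi_A(x)\le n+2n(3+2\ln n)$. □

LEMMA 7. *Let $x$ be uniform in $\{1,\dots,n\}$, and let $A\subseteq\{0,\dots,n\}$ be a random set. Suppose that, given $x$, each $y\ge x$ lies in $A$ with probability at least $1-\delta$, and each $y<x$ with probability at most $\delta$. Then*

$$\mathbf E\ln\phi_A(x)\ge(1-2\delta)\ln n-1.$$

*Proof.* Fix $x$. The terms $\psi(y+1-x)-\psi(y-x)$ with $y\ge x$ are positive, and their sum telescopes to $\psi(n+1-x)\ge\ln(n+1-x)$. The terms with $y<x$ are negative, and their sum is $-\psi(x)\ge-\ln(2n)$. The conditional expectation is therefore at least

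$$(1-\delta)\ln(n+1-x)-\delta\ln(2n).$$

The average of $\ln(n+1-x)$ over $x$ is $\frac1n\ln n!\ge\ln n-1$, and the claim follows. □

*Proof of Theorem 2.* Suppose that the algorithm uses $S$ bits. Choose $x$ uniformly and independently of $\omega$, and put $Z=\prod_j\phi_{A_j}(x_j)$. Lemma 7 applies to each $j$, so

$$\mathbf E\ln Z\ge(1-2\delta)\sum_j\ln n_j-J.$$

Next fix $\omega$. All scores are positive, so

$$Z\le\sum_\mu\prod_j\phi_{A_j(\mu,\omega)}(x_j),$$

where $\mu$ runs over the at most $2^S$ states. In each summand the sets are fixed and the $x_j$ are independent. Lemma 6 gives

$$\mathbf EZ\le2^S\prod_j(7+4\ln n_j).$$

By Jensen's inequality, $\mathbf E\ln Z\le\ln\mathbf EZ$. Hence $S\ge(1-2\delta)\sum_j\log n_j-O(J\log L)$, and Lemma 5 completes the proof. □

If all estimates must be acceptable together, a counting argument as in [7] shows that randomization does not lower the leading term.

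THEOREM 3. *Let $0<\epsilon\le\frac12$, $L\ge64$, and $\delta<1$. Suppose that, on every stream of length $2N$, all estimates of an algorithm are acceptable together with probability at least $1-\delta$. Then it uses at least $\Lambda-O(\epsilon^{-1}L\log L)-\log\frac1{1-\delta}$ bits.*

*Proof.* Some $\omega$ succeeds on at least a fraction $1-\delta$ of the vectors $x$. For these vectors $x_j=\min A_j$, so the state at time $N$ determines $x$. Thus $2^S\ge(1-\delta)\prod_jn_j$, and Lemma 5 applies. □

## 4. A Monte Carlo algorithm.

We now match Theorem 2 for $0<\delta\le\frac12$. A query follows one path in the forest, and it needs an order comparison only where it leaves that path. A short fingerprint of a digit is enough to detect the departure, and a coin then guesses the direction correctly half of the time. We can therefore replace nearly a fraction $2\delta$ of the digits by fingerprints.

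Put $z=\max(0,\lfloor2\delta b\rfloor-4)$. At the start we make and store three independent random choices, which take $O(b)$ bits:

- a uniform shift $d_0\in\{0,\dots,b-1\}$;
- a fair bit $\xi$;
- a hash function $f(u)=\lfloor(\alpha u\bmod2^b)/2^{b-\log b}\rfloor$, with $\alpha$ uniform among the odd numbers below $2^b$.

The function $f$ maps digits to $\log b$ bits. Two distinct digits collide under it with probability at most $2/b$ [8].

Level $d$ is *selected* if $(d+d_0)\bmod b<z$. A node of $F_T$ is *hidden* if its level is selected, it has exactly one child in $F_T$, and it does not contain the newest 1. For the child of a hidden node, we store only the hash value of its digit. A flag in the shape string records this.

A hidden node receives no further 1's, so it gains no children. It stays hidden until it becomes a leaf or is deleted. By Lemma 4, Advance never needs the value of a stored digit. We can thus run it as before, and end with one more scan that hashes the digits under newly hidden nodes. This scan only shortens entries, so it too works in place. The forest itself does not depend on the random choices.

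LEMMA 8. *For every outcome of the random choices, the digit string has at most $(1-2\delta)\Lambda+O(P\log L)$ bits.*

*Proof.* Fingerprints take $O(P\log b)$ bits. At most $2m$ nodes have a sibling in the forest, and at most $B$ nodes are the only child of a node containing the newest 1. Their digits take $O(P)$ bits.

Every other full digit belongs to the only child of a heavy node at an unselected level. Among any $b$ consecutive levels, exactly $b-z$ are unselected. Hence

$$\sum_{d\text{ unselected}}d\ \le\ (b-z)\sum_{t=1}^{\lceil B/b\rceil}tb\ \le\ \Big(1-\frac zb\Big)\frac{(B+2b)^2}2.\tag{4}$$

By Lemma 3, these digits take at most

$$\Big(1-\frac zb\Big)\frac{(Bb+2b^2)^2}{2\log\sigma}+O(L/\epsilon)$$

bits. Now use (1), $Bb+2b^2=(1+O(L^{-1/3}))L$, and $1-z/b\le1-2\delta+5/b$. □

If all digits were known, the following walk would compute $q(y)$. Start at the root containing $y$. At an internal node $v$, move to the child whose digit equals the next digit of $y$. If there is no such child, return the number of dots that lie below children with larger digits or to the right of $v$. At a leaf, return the number of dots to its right.

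We modify this walk at hidden nodes. There we descend if the next digit of $y$ has the stored hash value. Otherwise we stop, and we treat the child's digit as the larger one exactly when $\xi=1$.

LEMMA 9. *For each fixed stream, time, and boundary $y$, the modified walk returns $q(y)$ with probability at least $1-\delta$.*

*Proof.* The exact walk ends at a node $v$ that does not depend on the random choices. Equal digits have equal hash values, so the modified walk also reaches $v$. It returns $q(y)$ unless $v$ is hidden and either the two distinct digits at $v$ collide or $\xi$ guesses their order wrongly.

If $z=0$, no node is hidden. Otherwise $z\le2\delta b-4$, and the failure probability is at most

$$\frac zb\Big(\frac2b+\frac12\Big)\le\frac2b+\frac z{2b}\le\delta.\qquad\square$$

We use the phases of section 2.3, without the tables. A query at time $T$ in phase $i+1$ first completes the pending run of Advance. It then performs the walk for $y=T-N$ by scanning $F_{T_i}$. As before, it converts the result to a rank, adds the number of 1's since $T_i$, and multiplies by $1+\epsilon$. This yields the next theorem.

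THEOREM 4. *For $0<\epsilon\le\frac12$, $L\ge64$, and $0\le\delta\le\frac12$, BASICCOUNTING has a $\delta$-error algorithm that uses*

$$(1-2\delta)\Lambda+O(\epsilon^{-1}L^{5/3}\log L)$$

*bits. In the worst case, an update takes $O(1)$ time and a query takes $O(L^{5/3}/\epsilon)$ time.*

## 5. From bits to integers.

PROBLEM 2 (SUM). *For a stream of integers in $\{0,\dots,R\}$, be ready at every time to give an acceptable estimate of the sum over the window.*

Put

$$M=L+\log R,\qquad\Lambda_R=\frac{L(L+2\log R)}{2\log\rho},\qquad P_R=L^{2/3}M/\epsilon.$$

For the upper bound we follow [7] and treat a value $u$ as $u$ 1's with the same arrival time. We keep the parameters $b,B,k,\sigma$. Lemmas 1, 2, and 9 do not use that arrival times are distinct. We run Advance after every element, with $T'=T+1$, so no buffer is needed and step 1 adds at most one path. Queries use the walk of section 4.

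Only the counting changes. A node of level $d$ now holds up to $R2^{db}$ 1's, so the proof of Lemma 3 gives

$$h_d\le\frac{db+\log R}{\log\sigma}+\frac1\epsilon+2.$$

Fact 1 gives $m=O(kM)$, and registers and stack entries have $O(\log N+\log R)$ bits. Thus the forest has $O(P_R)$ nodes. Also, $bm$ and the extra space of Advance are $O(P_R)$.

There are at most $(1-z/b)(B+b)$ unselected levels. Together with (4), this bounds the leading term in the proof of Lemma 8 by

$$\Big(1-\frac zb\Big)\frac{\frac12(Bb+2b^2)^2+(Bb+b^2)\log R}{\log\sigma}\ \le\ (1-2\delta)\Lambda_R+O(P_R).$$

Fingerprints add $O(P_R\log L)$ bits. When $\delta=0$, nothing is hidden and the algorithm is deterministic.

For the lower bound, put $L'=\lfloor L-\log M\rfloor$. We may assume $L'\ge1$, since otherwise $\Lambda_R=O(\epsilon^{-1}M\log M)$ and the bound stated below is vacuous. Take

$$J=\lfloor(L'+\log R)/\log\rho\rfloor\le M/\epsilon,$$

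and define $c_j$ and $s_j$ as in section 3. Region $j$ now has $n_j=\lfloor2^{L'}/\lceil s_j/R\rceil\rfloor$ slots of length $\lceil s_j/R\rceil$. The chosen slot is filled with values that sum to $s_j$. We have $1\le n_j\le2^L$ because $s_j\le\rho^{j-1}\le2^{L'}R$. The regions fit because $J2^{L'}\le N$.

Let $\theta(u)=L'-\max(0,u-\log R)$. Then $\log n_j\ge\theta((j-1)\log\rho)-2$. The function $\theta$ is nonincreasing and at most $L'$, so

$$\sum_j\log n_j\ \ge\ \frac1{\log\rho}\int_0^{L'+\log R}\theta(u)\,du-L'-2J\ \ge\ \Lambda_R-O(\epsilon^{-1}M\log M).$$

With this in place of Lemma 5, the proof of Theorem 2 applies unchanged. We summarize both bounds.

THEOREM 5. *Let $0<\epsilon\le\frac12$, $L\ge64$, $R\ge1$, and $0\le\delta\le\frac12$. The least memory $S$ of a $\delta$-error algorithm for SUM satisfies*

$$(1-2\delta)\Lambda_R-O(\epsilon^{-1}M\log M)\ \le\ S\ \le\ (1-2\delta)\Lambda_R+O(\epsilon^{-1}L^{2/3}M\log L).$$

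*For $\delta=0$, a deterministic algorithm attains the upper bound. If $L\to\infty$ and $\log\log(2R)=o(L)$, then $S=(1-2\delta+o(1))\Lambda_R$.*

## 6. Conclusion.

We have found the leading constant for counting over a sliding window, both for deterministic algorithms and for every per-estimate failure probability up to $\frac12$. The results are asymptotic. The redundancy in Theorem 1 decays only as $L^{-1/3}$, and we claim no saving for small windows.

Three questions remain open. The first is the second-order term, for which our deterministic bounds are $-O(\epsilon^{-1}L\log L)$ from below and $O(\epsilon^{-1}L^{5/3})$ from above. The second is whether Monte Carlo queries can be answered in constant time at the optimal space. The third is whether the optimal space for SUM is compatible with constant-time updates.
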